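# Coded Shuffling on a Given File Placement Can Require an Almost Polynomial Computation Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies MapReduce systems with $K$ nodes, arbitrary map functions and sufficiently many files, in which the file placement is given. On the symmetric placement, the D3C scheme of Yan, Yang and Wigger divides the communication load by $g$ at a computation load of at most $g$. We show that no such rule holds for general placements. For every $\epsilon\in(0,1/2)$ and infinitely many $K$, there is a regular placement on which communication load $\epsilon$ is achievable, but any load below $1-\epsilon$ requires computation load $K^{\Omega(1/(\log\log K)^2)}$. In the other direction, if a placement admits load $1/G$ with $2\le G\le K$, then computation load $2$ suffices for load $1-\Omega(\log G/\log K)$. Thus a gain $G$ that is polynomial in $K$ guarantees a constant saving at bounded computation, and a subpolynomial gain does not.

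## I. Introduction

Platforms such as MapReduce [1] divide a computation on files $w_1,\dots,w_N$ among $K$ nodes. Node $k$ is responsible for an output of the form
$$\phi_k(w_1,\dots,w_N)=h_k\big(g_{k,1}(w_1),\dots,g_{k,N}(w_N)\big).\tag{1}$$
In the *map phase*, the nodes compute intermediate values (IVAs) $g_{k,n}(w_n)$ from the files they store. In the *shuffle phase*, they broadcast functions of these IVAs. In the *reduce phase*, node $k$ recovers its $N$ IVAs and applies $h_k$.

Li *et al.* [2] showed that storing every file $r$ times allows coding to divide the communication load by $r$. Ezzeldin *et al.* [3] and Yan, Yang and Wigger [4] also counted the IVAs that are actually computed. For any integer $g\le r$, the D3C scheme of [4] divides the load by $g$ while computing each IVA at most $g$ times on average. This tradeoff is optimal when the placement can be designed [5].

In practice the files may have been placed long before the job arrives. The scheme can then choose only which IVAs to compute and how to shuffle them. Suppose that the given placement admits a large coding gain when all possible IVAs are computed. *Is a modest gain then available at a modest computation load, as it is in D3C?*

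In this work we show that it need not be. We place the nodes on a discrete torus and store each file on a ball. With suitable parameters, coding removes 99% of the communication, but removing even 1% requires a computation load almost polynomial in $K$. We also give a scheme with computation load $2$ that works on every placement. It saves a constant fraction of the communication whenever the optimal gain is polynomial in $K$, and the torus shows that no subpolynomial gain gives such a guarantee.

The converse in [5] depends on the placement only through $r$. For $r\ge2$, it cannot require a computation load above $2$ for communication load $1/2$. We know of no earlier lower bound on the computation load that is unbounded at a fixed achievable communication load.

Once the computed IVAs are fixed, the shuffle is an embedded index coding problem [6]. Index codes that beat clique covers are known on triangle-free graphs [7], on graphs without short odd cycles [8], and on digraphs of large girth [9]. In those examples the demands and the side information are part of the construction. Here every node demands an IVA of every file, and the scheme selects its own side information. We must therefore serve all node–file pairs, and rule out every sparse selection.

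Several tools are borrowed. Our low-rank matrix is a hypercube variant of those of Golovnev and Haviv [8], analyzed by the argument of Croot, Lev and Pach [10]. We distribute its transmissions by the doubling method of Porter and Wootters [6]. The converse uses random hyperplanes as in [11]. The scheme for arbitrary placements is related to cycle packing in index coding [12], and its analysis uses duality and region growing as in [13], [14].

**Notations:** We write $[n]=\{1,\dots,n\}$. Sets are in calligraphic font, and $\oplus$ is bitwise XOR. The Euclidean norm is $\|\cdot\|$. For $x\in\mathbb Z_\ell^D$, $\|x\|$ is the least norm of an integer vector representing $x$. The Hamming distance is $d_H$.

## II. System Model

We use the model of [4], except that the placement is prescribed. There are $K\ge2$ nodes, and the IVAs $v_{k,n}=g_{k,n}(w_n)$ have a fixed length of $T\ge1$ bits.

**Definition 1** (Placement). A *placement* $P$ is a list of nonempty sets $\mathcal S_1,\dots,\mathcal S_M\subseteq[K]$. With batch size $\nu$ there are $N=\nu M$ files, and the $\nu$ files of *type* $j$ are stored exactly at the nodes in $\mathcal S_j$. The *storage space* is $r=\frac1M\sum_j|\mathcal S_j|$. The placement is *regular* if all its sets have the same size and all nodes lie in equally many of them.

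*1) Map Phase:* The IVA $v_{k,n}$ is computed by a set $\mathcal T_{k,n}$ of nodes that store $w_n$. These sets are chosen in advance.

*2) Shuffle Phase:* Node $k$ broadcasts $l_k$ bits, which may be any function of the IVAs it has computed.

*3) Reduce Phase:* Node $k$ recovers $v_{k,1},\dots,v_{k,N}$ from the broadcasts and the IVAs it has computed, and then evaluates (1).

Since the map functions are arbitrary, recovery must succeed for all values of the IVAs.

**Definition 2** (Loads). The *computation load* and the *communication load* of a scheme are
$$c=\frac{\sum_{k,n}|\mathcal T_{k,n}|}{NK},\qquad L=\frac{\sum_k l_k}{NKT}.$$
We write $L_P(c)$ for the infimum of $L$ over all batch sizes and all schemes for $P$ with computation load at most $c$.

Every scheme has $c\le r$, so $L_P(r)$ is the optimal load with unlimited computation. We call $1/L_P(r)$ the *gain* of $P$, and $1-L$ the *saving* of a scheme. Uncoded shuffling has $c=1$ and saving $r/K$.

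*Remark 1.* Let $P$ be the symmetric placement, which consists of all $r$-subsets of $[K]$. By [4], [5],
$$L_P\Big(\frac rK+\Big(1-\frac rK\Big)g\Big)=\frac1g\Big(1-\frac rK\Big),\qquad g=1,\dots,r.$$
In particular, $L_P(g)\le1/g$ for these $g$.

## III. Main Results

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a number $A_\epsilon=O\big(\epsilon^{-2}\ln^5(4/\epsilon)\big)$ with the following property. For all $C\ge16$ and $G\ge2$, there is a regular placement $P$ on $K\ge G$ nodes such that*
$$L_P(r)\le\frac1G,\qquad L_P(C)\ge1-\epsilon,$$
*and*
$$\ln K\le A_\epsilon\ln G\,\ln C\,(\ln\ln C)^2,\qquad \ln r\le A_\epsilon\ln G\,\ln C\,\ln\ln C.\tag{2}$$

Fixing $G$ and letting $C$ grow gives the following.

**Corollary 1.** *For every $\epsilon\in(0,1/2)$ there is $\kappa>0$ such that, for infinitely many $K$, some regular placement on $K$ nodes has $L_P(r)\le\epsilon$ and*
$$L_P(c)\ge1-\epsilon\quad\text{for all}\quad c\le\max\big\{K^{\kappa/(\ln\ln K)^2},\ r^{\kappa/\ln\ln r}\big\}.$$

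*Proof.* Take $G=1/\epsilon$ and $\kappa=1/(A_\epsilon\ln G)$. Since $L_P(C)>L_P(r)$, we have $C<r\le K$. Hence $K\to\infty$ as $C\to\infty$, and by (2) both terms of the maximum are at most $C$. ∎

No scheme has computation load above $r\le K$. The lower bounds are therefore best possible up to the doubly logarithmic factors in the exponents.

The next result states what small computation always achieves.

**Theorem 2.** *Let $P$ be any placement with $L_P(r)\le1/G$. For every $\alpha\in(0,1)$,*
$$1-L_P(2)\ \ge\ \frac{\alpha^2}{6}\min\Big\{2,\ \log_K\big((1-\alpha)^2G\big)\Big\}.$$

For $2\le G\le K$, the choice $\alpha=1/10$ gives a saving of $\Omega(\ln G/\ln K)$. This saving includes the uncoded part $r/K$, so the theorem is informative when $r/K$ is of smaller order.

To combine the two theorems, define the saving guaranteed by a gain of $K^\delta$:
$$s(\delta,c)=\liminf_{K\to\infty}\ \inf\big\{1-L_P(c):\ P\text{ has }K\text{ nodes and }L_P(r)\le K^{-\delta}\big\}.$$

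**Corollary 2.** *Fix $c\ge2$. Then $s(\delta,c)\ge\delta/24$ for all $\delta\in(0,1]$, and $s(\delta,c)\le\delta^{1/2-o(1)}$ as $\delta\to0$.*

*Proof.* The lower bound is Theorem 2 with $\alpha=1/2$. For the upper bound, fix $\beta\in(0,1/2)$ and apply Theorem 1 with $\epsilon=\delta^\beta$ and $C=\max\{c,16\}$. For small $\delta$, (2) gives $K^\delta\le G$. Letting $G\to\infty$ shows that $s(\delta,c)\le\delta^\beta$. ∎

So any fixed polynomial gain guarantees a constant saving already at $c=2$. A gain of $K^{o(1)}$ guarantees none at any fixed $c$.

The results also limit the messages used in [2]–[4]. Call a scheme *one-shot* if it has the following form. Every transmitted bit is an XOR of IVA bits wanted by distinct nodes. Each of these nodes stores the files of all the other terms, but not the file of its own term. Every IVA bit that its requester cannot compute occurs in exactly one XOR.

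**Corollary 3.** *Every one-shot scheme for a placement $P$ has $L\ge2L_P(2)-1$. On the placements of Theorem 1, one-shot schemes therefore have $L\ge1-2\epsilon$ at every computation load.*

Theorem 1 is proved in Sections IV and V. Theorem 2 and Corollary 3 are proved in Section VI.

## IV. The Torus Placement and Its Coded Scheme

Fix integers $\ell\ge3$ and $u\ge1$, and set
$$t=8u\ell^2,\qquad m=4t\ell^2,\qquad D=\big\lceil t\ln(8e\ell^2)\big\rceil.\tag{3}$$
Identify both the nodes and the file types with the points of $\mathbb Z_\ell^D$, so that $K=M=\ell^D$. The files of type $y$ are stored on the ball
$$\mathcal S_y=\big\{x\in\mathbb Z_\ell^D:\ \|x-y\|\le2\sqrt D\big\}.\tag{4}$$
This placement is regular by translation invariance. Its storage space satisfies
$$r\le\sum_{z\in\mathbb Z^D}e^{(4D-\|z\|^2)/8}\le\big(\sqrt e\,(1+\sqrt{8\pi})\big)^D\le10^D.\tag{5}$$

The scheme uses a code on the hypercube $\{\pm1\}^m$ in which each symbol is decoded with the help of the symbols near its antipode. Random images of this hypercube cover all node–file pairs evenly. The next two lemmas supply the code and the images.

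**Lemma 1.** *There is a matrix $B$ over $\mathbb F_2$, with rows and columns indexed by $\{\pm1\}^m$, such that $B(\sigma,\tau)=0$ unless $d_H(\tau,-\sigma)\le t$, and*
$$\operatorname{rank}(I+B)\le2e^{-u}\,2^m.$$

*Proof.* Identify the hypercube with $\mathbb F_2^m$, and let
$$f(z)=\sum_{\mathcal I\subseteq[m]:\ |\mathcal I|<m-t}\ \prod_{i\in\mathcal I}z_i.$$
Then $f(0)=1$. If $z$ has weight $w$ with $1\le w<m-t$, then $f(z)=2^w=0$ in $\mathbb F_2$. Define $B$ by $(I+B)(\sigma,\tau)=f(\sigma+\tau)$. An entry of $B$ can be nonzero only if $d_H(\sigma,\tau)\ge m-t$, which is the support condition.

The polynomial $f(\sigma+\tau)$ is multilinear of degree less than $m-t$. Each of its monomials therefore has degree less than $(m-t)/2$ in $\sigma$ or in $\tau$. Group the monomials by one such low-degree factor. Each group is a matrix of rank at most one, so by Hoeffding's inequality,
$$\operatorname{rank}(I+B)\le2\sum_{i<(m-t)/2}\binom mi\le2e^{-t^2/(2m)}\,2^m.$$
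By (3), $t^2/(2m)=u$. ∎

Call a map $Y:\{\pm1\}^m\to\mathbb Z_\ell^D$ *good* if $\|Y(\sigma)-Y(\tau)\|\le2\sqrt D$ whenever $d_H(\sigma,\tau)\le t$.

**Lemma 2.** *There is a random map $Y$ that is good with probability at least $1-e^{-D}$, and such that $(Y(-\sigma),Y(\sigma))$ is uniform on $\mathbb Z_\ell^D\times\mathbb Z_\ell^D$ for each fixed $\sigma$.*

*Proof.* Let $\xi_0,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^D$, and let $\Phi$ be the standard normal distribution function. Define
$$Z(\sigma)=\frac1{\sqrt2}\Big(\xi_0+\frac1{\sqrt m}\sum_{i=1}^m\sigma_i\xi_i\Big),\qquad Y(\sigma)=\big\lfloor\ell\,\Phi(Z(\sigma))\big\rfloor,$$
where $\Phi$ and the floor act on each coordinate. The vectors $Z(\sigma)$ and $Z(-\sigma)$ are independent standard Gaussians, which gives the uniformity.

The number of vectors $a\in\{0,\pm1\}^m$ with at most $t$ nonzero entries is at most
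$$2^t(em/t)^t=(8e\ell^2)^t\le e^D.$$
For each of them, $\|\sum_ia_i\xi_i\|^2$ is a $\chi^2_D$ variable multiplied by a number at most $t$. Moreover,
$$\Pr\{\chi_D^2>12D\}\le e^{-3D}\,\mathbb E\,e^{\chi^2_D/4}=e^{-3D}2^{D/2}\le e^{-2D}.$$
So with probability at least $1-e^{-D}$, all these squared norms are at most $12tD$.

Assume this event and let $d_H(\sigma,\tau)\le t$. Taking $a=(\sigma-\tau)/2$ gives
$$\|Z(\sigma)-Z(\tau)\|^2\le\frac2m\cdot12tD=\frac{6D}{\ell^2}.$$
The function $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz and $6<2\pi$. Hence $\ell\Phi(Z(\sigma))$ and $\ell\Phi(Z(\tau))$ are at distance at most $\sqrt D$. Rounding changes each coordinate of their difference by less than one, so $Y$ is good. ∎

We now arrange the IVAs into hypercubes. For each of the finitely many maps $Y$, let $p_Y$ be its probability in Lemma 2, and create $\lceil\nu K^2p_Y/2^m\rceil$ copies of the hypercube. In each copy, give vertex $\sigma$ the label $(Y(-\sigma),Y(\sigma))$.

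By the uniformity in Lemma 2, every label $(k,y)$ occurs at least $\nu$ times in total. Put the $\nu$ IVAs that node $k$ wants from files of type $y$ on distinct vertices with this label. Put zeros on the unused vertices. The IVAs in copies whose map is not good are sent uncoded.

For a copy with a good map $Y$, let $v(\sigma)$ be the value at vertex $\sigma$. The three phases are as follows, with matrices acting bitwise.

*1) Map Phase:* Every node computes all IVAs of the files it stores. Node $Y(\sigma)$ then knows $v(\sigma)$. If $B(\sigma,\tau)\ne0$, then $d_H(\tau,-\sigma)\le t$, and goodness gives $Y(-\sigma)\in\mathcal S_{Y(\tau)}$. Hence node $Y(-\sigma)$ knows $(Bv)(\sigma)$.

*2) Shuffle Phase:* Choose a set $\mathcal R$ of vertices whose rows form a basis of the row space of $I+B$. For each $\sigma\in\mathcal R$, node $Y(\sigma)$ broadcasts $v(\sigma)$, and node $Y(-\sigma)$ broadcasts $(Bv)(\sigma)$.

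*3) Reduce Phase:* Every node now knows the entries of $(I+B)v$ indexed by $\mathcal R$, and therefore all its entries. The requester $Y(-\sigma)$ subtracts $(Bv)(\sigma)$ from entry $\sigma$ and obtains $v(\sigma)$.

*4) Analysis:* The computation load is $r$. By Lemma 1, a good copy costs $2|\mathcal R|\le4e^{-u}2^m$ transmissions of $T$ bits. There are $NK=\nu K^2$ IVAs, and the cost of rounding up the numbers of copies is bounded independently of $\nu$. Letting $\nu\to\infty$ and using $D>u$, we obtain
$$L_P(r)\le4e^{-u}+e^{-D}<5e^{-u}.\tag{6}$$

## V. Converse for the Torus Placement

We start with a cut-set bound that holds for every placement. Given disjoint sets of nodes, called *clusters*, say that $v_{k,n}$ is *confined* if some cluster contains $\mathcal T_{k,n}$ but not $k$.

**Lemma 3.** *For any scheme and any clusters, $L$ is at least the fraction of IVAs that are confined.*

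*Proof.* Fix a cluster $\mathcal A$. Let the IVAs confined to $\mathcal A$ vary, and set all other IVAs to zero. The nodes outside $\mathcal A$ then compute only zeros, so their signals are constant. Each varying IVA is decoded by one of these nodes, and is therefore determined by the signals of $\mathcal A$. Thus $\sum_{k\in\mathcal A}l_k$ is at least $T$ times the number of IVAs confined to $\mathcal A$. Summing over the clusters proves the lemma. ∎

We will choose the clusters by random hyperplanes. Such a hyperplane may well cut a ball $\mathcal S_y$, but it is unlikely to cut a small subset of the ball that was chosen in advance.

**Lemma 4.** *For every integer $q\ge1$ and every $\eta>0$, each scheme for the placement (4) satisfies*
$$L\ \ge\ 1-q\eta-2qc\,e^{-\eta^2\ell^2/320}-\Big(\frac23\Big)^q-\frac2D.\tag{7}$$

*Proof.* Map each node $x$ to the unit vector
$$\psi(x)=D^{-1/2}\big(\cos(2\pi x_i/\ell),\ \sin(2\pi x_i/\ell)\big)_{i\in[D]}\in\mathbb R^{2D}.$$
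For $x\in\mathcal S_y$,
$$\|\psi(x)-\psi(y)\|^2\le\frac{4\pi^2\|x-y\|^2}{\ell^2D}\le\frac{160}{\ell^2}.\tag{8}$$
Let $\zeta_1,\dots,\zeta_q$ be independent standard Gaussian vectors in $\mathbb R^{2D}$. Cluster the nodes $x$ according to the signs of the $q$ numbers $\langle\zeta_i,\psi(x)\rangle$.

Consider an IVA $v_{k,n}$ whose file has type $y$, and the following events.

- **E1:** $|\langle\zeta_i,\psi(y)\rangle|\le\eta$ for some $i$.
- **E2:** $|\langle\zeta_i,\psi(x)-\psi(y)\rangle|>\eta$ for some $i$ and some $x\in\mathcal T_{k,n}$.
- **E3:** Node $k$ lies in the cluster of node $y$.

If neither E1 nor E2 occurs, then $\mathcal T_{k,n}$ lies in the cluster of $y$. If E3 does not occur either, the IVA is confined.

The probability of E1 is at most $q\eta$, since the standard normal density is below $1/2$. By (8) and the Gaussian tail bound, the probability of E2 is at most $2q|\mathcal T_{k,n}|e^{-\eta^2\ell^2/320}$. The average of $|\mathcal T_{k,n}|$ over all IVAs is $c$.

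For E3, note that
$$\langle\psi(k),\psi(y)\rangle=\frac1D\sum_{i=1}^D\cos\frac{2\pi(k_i-y_i)}{\ell}.$$
For uniform $k$ this has mean $0$ and variance $1/(2D)$, because $\ell\ge3$. By Chebyshev's inequality, it exceeds $1/2$ for at most a fraction $2/D$ of the nodes $k$. For any other $k$, the angle between $\psi(k)$ and $\psi(y)$ is at least $\pi/3$. Each hyperplane then separates them with probability at least $1/3$, so E3 has probability at most $(2/3)^q$.

The expected fraction of confined IVAs is thus at least the right side of (7). Apply Lemma 3 to an outcome that attains at least this expectation. ∎

*Proof of Theorem 1.* Choose
$$u=\lceil\ln(5G)\rceil,\qquad q=\Big\lceil\log_{3/2}\frac4\epsilon\Big\rceil,\qquad\eta=\frac\epsilon{4q},\qquad\ell=\bigg\lceil\frac1\eta\sqrt{320\ln\frac{8qC}\epsilon}\,\bigg\rceil.$$
By (6), $L_P(r)\le1/G$. Also $K=\ell^D\ge e^u\ge G$.

For $c\le C$, each of the four terms subtracted in (7) is at most $\epsilon/4$. For the last term this follows from $D\ge\ell^2\ge8/\epsilon$. Hence $L_P(C)\ge1-\epsilon$.

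Put $\Lambda=\ln(4/\epsilon)$. With absolute implied constants,
$$u=O(\ln G),\qquad\ell^2=O(\epsilon^{-2}\Lambda^3\ln C),\qquad\ln\ell=O(\Lambda\ln\ln C).$$
By (3), $D=O(\epsilon^{-2}\Lambda^4\ln G\,\ln C\,\ln\ln C)$. Now (2) follows from $\ln K=D\ln\ell$ and (5). ∎

## VI. A Chain Scheme for Arbitrary Placements

The following example shows the building block of the scheme.

*Example 1.* Let $w_1,w_2,w_3$ be stored at $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, respectively. Node 2 sends $v_{4,1}\oplus v_{4,2}$, and node 3 sends $v_{4,2}\oplus v_{1,3}$. Node 1 computes $v_{4,1}$ and node 4 computes $v_{1,3}$, so both can recover all three IVAs. Three IVAs are delivered with two transmissions and six computations.

Now fix any placement. An *item* is a pair $(k,j)\in[K]\times[M]$. It stands for the $\nu$ IVAs that node $k$ wants from files of type $j$. A *chain* is a sequence of distinct items $(k_1,j_1),\dots,(k_b,j_b)$, with $b\ge1$, such that:

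- $\mathcal S_{j_i}\cap\mathcal S_{j_{i+1}}\ne\emptyset$ for all $i<b$;
- at most two distinct nodes occur among $k_1,\dots,k_b$, and each of them lies in $\bigcup_i\mathcal S_{j_i}$.

Take one IVA from each item of a chain. For each $i<b$, a node in $\mathcal S_{j_i}\cap\mathcal S_{j_{i+1}}$ computes the IVAs in positions $i$ and $i+1$ and broadcasts their XOR. Each requester computes one IVA of the chain and deduces the rest. This delivers $b$ IVAs with $b-1$ transmissions and at most $2b$ computations.

A *packing* gives nonnegative weights to the chains so that the chains containing any one item have total weight at most $1$. Let $\gamma KM$ be the largest total weight of a packing. Every item $(k,j)$ with $k\in\mathcal S_j$ is a chain by itself, so $\gamma\ge r/K\ge1/K$.

This finite linear program has a rational optimal solution. Choose $\nu$ to clear its denominators, and use each chain $\nu$ times its weight, always on fresh IVAs. Compute each remaining IVA once and send it uncoded. This shows that
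$$L_P(2)\le1-\gamma.\tag{9}$$

*Proof of Theorem 2.* By (9), it suffices to prove the stated lower bound for $\gamma$. We may assume $\gamma\le\alpha^2/3$. We will construct clusters to which Lemma 3 applies.

*1) Distances from duality.* By linear programming duality, there are lengths $\lambda(k,j)\ge0$ with sum $\gamma KM$ such that every chain has total length at least $1$. Put $\bar\lambda(j)=\frac1K\sum_k\lambda(k,j)$. The average of $\bar\lambda$ over the types is $\gamma$.

A *walk* from node $x$ to node $y$ is a sequence of types whose consecutive sets intersect, with $x$ in the first set and $y$ in the last. For $x=y$ the empty walk is also allowed. Let $d_k(x,y)$ and $d(x,y)$ be the least lengths of such a walk under $\lambda(k,\cdot)$ and $\bar\lambda$, respectively, or $\infty$ if there is no walk. Measuring a $d$-shortest walk under each $\lambda(k,\cdot)$ gives
$$\sum_kd_k(x,y)\le K\,d(x,y).\tag{10}$$

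We claim that for distinct nodes $k,k'$ and any node $o$,
$$d_{k'}(k,o)+d_k(k',o)\ge1.\tag{11}$$
Take a walk from $k$ to $o$ and pair each of its types with requester $k'$. Append a walk from $o$ to $k'$, pairing its types with requester $k$. If a type occurs twice, delete everything after its first occurrence up to and including its second. Repeating this does not increase the length, and leaves a nonempty walk from $k$ to $k'$ with distinct types. Its items form a chain, which proves (11).

*2) Balls are small.* Let $\mathcal B=\{x:d(x,o)\le\rho\}$. Summing (11) over the unordered pairs in $\mathcal B$ and using (10) gives $\binom{|\mathcal B|}2\le|\mathcal B|K\rho$. Hence $|\mathcal B|\le2K\rho+1$.

Set
$$\lambda_0=\frac\gamma\alpha,\qquad p=\Big\lfloor\frac{\alpha^2}{3\gamma}\Big\rfloor\ge\frac{\alpha^2}{6\gamma},\qquad\rho=p\lambda_0.$$
Then $1/K\le\rho\le\alpha/3$. So every ball of radius $\rho$ has at most $3K\rho\le\alpha K$ nodes.

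*3) Growing the clusters.* Call type $j$ *short* if $\bar\lambda(j)\le\lambda_0$. By Markov's inequality, at least $(1-\alpha)M$ types are short. Let $\mathcal U$ be the set of nodes not yet clustered, initially $[K]$. Let $\mathcal J$ be the set of short types $j$ with $\mathcal S_j\subseteq\mathcal U$.

While $\mathcal J\neq\emptyset$, choose a node $o\in\mathcal U$ that lies in $\mathcal S_j$ for at least $|\mathcal J|/K$ types $j\in\mathcal J$. For $i=0,\dots,p$, define
$$\mathcal B_i=\{x\in\mathcal U:d(x,o)\le i\lambda_0\},\qquad a_i=\big|\{j\in\mathcal J:\mathcal S_j\cap\mathcal B_i\ne\emptyset\}\big|.$$
Since $a_p\le|\mathcal J|\le Ka_0$, some $i<p$ has $a_{i+1}\le K^{1/p}a_i$. Make $\mathcal B_{i+1}$ a cluster and remove it from $\mathcal U$.

This removes exactly $a_{i+1}\ge1$ types from $\mathcal J$. The types counted by $a_i$ are short, so their sets lie entirely within the new cluster. They make up at least a fraction $K^{-1/p}$ of the removed types.

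*4) Applying the cut-set bound.* At the end, at least $(1-\alpha)K^{-1/p}M$ types are each stored within a single cluster, and every cluster has at most $\alpha K$ nodes. In any scheme, each file of such a type has at least $(1-\alpha)K$ confined IVAs. By Lemma 3,
$$\frac1G\ge L_P(r)\ge(1-\alpha)^2K^{-1/p}\ge(1-\alpha)^2K^{-6\gamma/\alpha^2}.$$
Solving for $\gamma$ completes the proof. ∎

*Proof of Corollary 3.* Let $\theta$ be the fraction of the $NKT$ IVA bits that occur in XORs with at least two terms. All other missing bits are sent alone, so $L\ge1-r/K-\theta$.

In an XOR with $g\ge2$ terms, the items of any two terms form a chain. Indeed, the sender stores both files, and each requester stores the file of the other. Add weight $1/((g-1)\nu T)$ to that chain for each such pair of terms. Also give weight $1$ to each single item $(k,j)$ with $k\in\mathcal S_j$.

An item has $\nu T$ bits, so these weights form a packing. Its total weight is $(r/K+\theta/2)KM$. Therefore $L\ge1-2\gamma$, which by (9) is at least $2L_P(2)-1$. ∎

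## VII. Conclusion

The linear computational price of coding gain in D3C depends on its placement. On other regular placements, a large gain can be available while even a small saving needs an almost polynomial computation load. A polynomial gain guarantees a constant saving at computation load $2$, and no subpolynomial gain does so at any fixed computation load.

The construction is asymptotic, and we have not tried to reduce its constants or its number of files. Two gaps remain. We do not know whether the bound in Corollary 1 can be raised to $K^{\Omega(1)}$, or where $s(\delta,c)$ lies between the orders $\delta$ and $\delta^{1/2-o(1)}$.
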